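# Merge-and-Reduce Is Nearly Optimal for Deterministic Distance-Based $k$-Center Coresets in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-center radius of a point set $P$ is the smallest $r$ such that $k$ balls of radius $r$, centered in $P$, cover $P$. In doubling dimension $d$, it has a $(1+\epsilon)$-approximation composable coreset of size $k\cdot O(1/\epsilon)^d$. The standard way to compose such coresets over $h$ levels, known as merge-and-reduce, multiplies their size by $h^d$.

We prove that almost all of this overhead is necessary for *distance-based* algorithms, in which a machine sees only the names and pairwise distances of the points it holds. For every integer $d\ge2$ and $\epsilon\le1/48$, a deterministic algorithm of this kind needs coresets of size $k\,h^{d-1}\,\Omega(1/\epsilon)^d$ to estimate the radius. This holds even with unlimited computation and unlimited extra messages, and it is tight up to a factor $2^{O(d)}h$.

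For every fixed approximation factor, deterministic distance-based mergeable coresets therefore need $\Omega(k\log^{d-1}n)$ points on inputs of size $n$, and randomized ones need $(\log n)^{d/2-1-o(1)}$ points. Streaming algorithms in the same model store a number of points independent of $n$. We also give deterministic lower bounds for finding the centers and for dual clustering.

## 1 Introduction

A composable coreset replaces the data of each machine by a small subset, so that the union of these subsets approximates the whole input. If the union is too large, the construction is repeated along a tree. Each level adds some error, so on $h$ levels each one is run with accuracy $\epsilon/h$. This is the *merge-and-reduce* method [4, 2], and it causes the $\log^{O(d)}n$ factors in many geometric summaries. For streams, these factors can often be removed [7]. Agarwal et al. [1] asked which summaries also tolerate arbitrary merges.

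For $k$-center in doubling dimension $d$, Aghamolaei and Ghodsi [3] gave a composable coreset with $k\cdot O(1/\epsilon)^{2d}$ points per machine. Ceccarello et al. [6] gave one with $k\cdot O(1/\epsilon)^d$ points, and this size also suffices in a stream [6, 5]. In the multi-round construction of de Berg et al. [5], the error grows with the number of rounds. It is noted in [3] that repeated merging of constant-factor coresets can cost a logarithmic factor in the approximation. We ask whether a better algorithm could avoid these losses.

The $k$-center constructions above use only distances between points. The following model contains their tree-like compositions. It extends the one-level model of Chiplunkar et al. [8].

**Definition 1 (Distance-Based Protocol).** The input is stored on *machines*, which are the leaves of a tree. The root is the *coordinator*. The tree has *$h$ levels* if every leaf-to-root path has at most $h$ nodes besides the coordinator. Each input point is named by its machine and an index.

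- A machine *holds* its input points. Any other node holds the points forwarded by its children.
- A node sees the names and pairwise distances of the points it holds, and the messages of its children.
- Each node except the coordinator forwards between $1$ and $s$ of its points, together with a message of any length. The coordinator produces the output.

We call $s$ the *size* of the protocol. Nodes know the metric space and the tree, and have unlimited computing power. A *randomized* protocol also has a shared random string, and must be correct with probability at least $2/3$ on every input.

Forwarding at least one point is no restriction, since the parent can ignore it.

In general metrics, composing Gonzalez's algorithm [11] gives a $4$-approximation on one level [14] and loses an additive $2$ on each further level [15]. The factor $4$ is optimal for protocols that forward points [8], but that proof uses large uniform metrics, whose doubling dimension is unbounded. Algorithms that send information back to the machines do better [12] and are outside Definition 1.

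Feldman et al. [9] showed that deterministic streaming algorithms for total symmetric functions can be simulated on merge trees, and that this can fail for promise problems. Recent space lower bounds for the diameter [13, 17, 10] use deletions and growing dimension. We know of no earlier lower bound for $k$-center that grows with the number of levels in a fixed doubling dimension.

### Warm-Up

Give $Y\times\mathbb R$ the maximum metric, and call the second coordinate the *height*. Suppose two machines have all their points at height $0$, and their coresets are at distance $\eta$ from each other. Raising all the points of one machine by $\eta$ changes no distance seen by either machine or by their parent. If the parent discards the raised coreset, the change is never detected. Repeating this on $h$ levels hides a point at height $h\eta$.

A protocol has several ways to resist. It can mix the points of its children, keep dense clusters so that coresets nearly intersect, and report every distance it has seen. The main task is to rule out all such strategies at once.

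### Contributions

Our main result (Theorem 2) is that a deterministic distance-based protocol for $(1+\epsilon)$-approximation on $h$ levels needs size
$$s>\frac{k}{32}\Big(\frac{h}{48\epsilon}\Big)^{d-1}\max\Big\{1,\frac1{16\epsilon}\Big\}$$
for all integers $d\ge2$, $k\ge1$ and all $0<\epsilon\le h/48$. Here $\epsilon$ may be large, so the bound also covers constant-factor approximations. In particular, the logarithmic loss mentioned in [3] is unavoidable for such protocols of size $O(k)$, already when $d=2$ (Theorem 5).

| Conditions | Size | Reference |
|---|---|---|
| One level | $k\epsilon^{-2d}$; $\ k\epsilon^{-d}$ | [3]; [6] |
| Streaming | $k\epsilon^{-d}$ | [6, 5] |
| **$h$ levels, $\epsilon\le1/48$:** | | |
| Merge-and-reduce | $k\epsilon^{-d}h^{d}$ | Theorem 1 (standard) |
| Lower bound, deterministic | $k\epsilon^{-d}h^{d-1}$ | Theorem 2 |
| **Arbitrary merges, fixed $k,d,\epsilon$:** | | |
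| Merge-and-reduce | $\log^{d}n$ | Theorem 1 (standard) |
| Lower bound, deterministic | $\log^{d-1}n$ | Theorem 5 |
| Lower bound, randomized | $(\log n)^{d/2-1-o(1)}$ | Theorem 5 |

*Table 1: Sizes of distance-based coresets for $k$-center. Factors depending only on $d$ and on the fixed parameters are omitted.*

The proof has two steps. A second-moment argument shows that, on a symmetric random input, some point is joined to the final coreset only by long chains of observed distances. A Lipschitz extension then turns these chain lengths into heights that the protocol cannot see.

The restriction to distances matters. Machines that know the coordinates of their points in $\mathbb R^d$ can round them to a common grid, and then no error accumulates. Our bounds show that distances alone cannot replace such a grid.

## 2 Preliminaries

### 2.1 Definitions

Balls are closed and logarithms are in base $2$. A power of two may have a negative exponent.

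**Definition 2 (Doubling Dimension).** A metric space has doubling dimension at most $d$ if every ball of radius $2\rho$ can be covered by $2^d$ balls of radius $\rho$.

**Definition 3 ($k$-Center Radius).** For a finite set $P$,
$$\operatorname{rad}(P)=\min_{C\subseteq P,\ |C|\le k}\ \max_{p\in P}\operatorname{dist}(p,C).$$
A $(1+\epsilon)$-approximation of the radius is a number in $[\operatorname{rad}(P),(1+\epsilon)\operatorname{rad}(P)]$.

**Definition 4 (Mergeable Coreset).** A distance-based mergeable coreset of size $s$ stores at most $s$ input points and any extra data. Two coresets are merged using their extra data and the names and distances of their stored points. Starting from single points, the result must be correct for every order of merges and every input of at most $n$ points. A randomized coreset must be correct with probability at least $2/3$ for each fixed input and order.

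A mergeable coreset gives a protocol of the same size on any tree, since each node can merge its inputs one at a time.

### 2.2 The Merge-and-Reduce Algorithm for $k$-Center

We review the standard upper bound for comparison.

**Theorem 1.** *In doubling dimension $d$, for $0<\epsilon\le4h$, a deterministic distance-based protocol of size at most $k(8h/\epsilon)^d$ gives a $(1+\epsilon)$-approximation of the radius on $h$ levels. The same bound holds for mergeable coresets with $h=\lceil\log n\rceil$.*

*Proof.* Let $r=\operatorname{rad}(P)$ and $s=\lfloor k(8h/\epsilon)^d\rfloor$. Halving the optimal balls $\lceil\log(4h/\epsilon)\rceil$ times covers $P$ by at most $s$ sets of diameter at most $\epsilon r/(2h)$. So among any $s+1$ input points, two are within this distance.

On $h$ levels, each node forwards the first $s$ points of Gonzalez's farthest-point order and assigns every other point to the nearest of them. For arbitrary merges, each stored point counts the input points it represents. While more than $s$ points are stored, take the closest pair and assign the point with the smaller count to the other.

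In both cases the longest assignment has length $\rho\le\epsilon r/(2h)$, and $\rho$ is passed along. Each input point changes its representative at most $h$ times; in the second case, this is because the count at least doubles with each change. Hence the final set $Q\subseteq P$ is within $h\rho$ of every input point, and $|\operatorname{rad}(Q)-r|\le h\rho$. The output $\operatorname{rad}(Q)+h\rho$ lies in $[r,(1+\epsilon)r]$. ∎

## 3 A Doubling Metric with a Hidden Coordinate

### 3.1 Construction

Fix an integer $d\ge2$ and a power of two $H$. Let $R\ge2(H+2)$ be a power of two. For $i\ge1$, let
$$b_i=\begin{cases}2^d&\text{if }2^{-i}>H,\\ 2^{d-1}&\text{otherwise.}\end{cases}$$

**The space.** Let $Y$ consist of all pairs $(a,y)$, where $a\ge0$ is an integer and $y=(y_1,y_2,\dots)$ has digits $y_i\in\mathbb Z_{b_i}$. The distance between distinct points $(a,y)$ and $(a',y')$ is

- $R\cdot2^{\lfloor\log(a\oplus a')\rfloor}$ if $a\ne a'$, where $\oplus$ is bitwise exclusive or;
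- $2^{-i}$ if $a=a'$ and $i$ is the first index with $y_i\ne y_i'$.

This is an ultrametric whose nonzero distances are powers of two. The points with a given $a$ form a *copy*, which has diameter $1/2$. Our space is
$$X=Y\times Z,\qquad Z=\{-2,-1\}\cup[0,H],$$
with the maximum metric. The coordinate in $Z$ is the *height*.

**Cells.** Fix a power of two $\kappa\ge1$ and a resolution $\eta=2^{-L}$ with $L\ge1$. A *cell* is given by a copy $a<\kappa$ and the first $L$ digits. The cells form a finite group $G$ under $\oplus$ and digitwise addition, and $G$ acts on $Y$ by isometries.

Let $\delta(z,z')$ be the distance between the cells $z$ and $z'$. It is a translation-invariant metric on $G$, and distinct cells have $\delta\ge\eta$. For points, $\delta$ denotes the distance between their cells, which is at most their distance in $Y$.

**The flat input.** Take a complete $M$-ary tree with the machines on level $1$ and a *top node* on level $h$. The parent of the top node is the coordinator.

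Each machine $m$ gets an independent uniform *shift* $\sigma_m\in G$. For each $z\in G$, it holds a point named $(m,z)$ at height $0$ in the cell $z+\sigma_m$. The digits after the $L$-th form a fixed string, different for each machine, so all points are distinct.

One extra machine is attached directly to the coordinator. It holds the $2k$ *anchors* $((a,0),-1)$ and $((a,0),-2)$ for $0\le a<k$.

**Lifts.** Let $\varphi$ map the non-anchor points to $[0,H]$. The *lift by $\varphi$* moves each such point $p$ to height $\varphi(p)$ and keeps all names.

### 3.2 Analysis

**Lemma 1.** *The doubling dimension of $X$ is at most $d$.*

*Proof.* A ball of radius $2\rho$ in $X$ is the product of a ball in $Y$ and a ball in $Z$. We cover both factors by balls of radius $\rho$.

If $2\rho<1$, choose $i\ge1$ with $2^{-i}\le2\rho<2^{1-i}$. The ball in $Y$ needs at most $b_i$ balls. The ball in $Z$ is a point or a subinterval of $[0,H]$, so it needs at most two. It needs only one when $2^{-i}>H$, because then $\rho\ge H$. The product of the two counts is at most $2^d$.

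If $1\le2\rho<R$, the ball in $Y$ is a copy and needs one ball. The ball in $Z$ splits into at most $4\le2^d$ sets of diameter at most $\rho$.

If $2\rho\ge R$, the ball in $Y$ needs two balls and all of $Z$ needs one. ∎

**Lemma 2.** *We have $|G|\le\kappa\eta^{-d}$. If $\eta\le4H$, then $|G|\ge\kappa\,\eta^{-(d-1)}\max\{1,1/(4H)\}$. For every integer $j\ge0$, at most $2^{d(j+1)}$ cells are within distance $2^j\eta$ of a given cell.*

*Proof.* We have $|G|=\kappa\,\eta^{-(d-1)}2^t$, where $t$ counts the indices $1\le i\le L$ with $2^{-i}>H$. Here $2^t=1/\eta$ if $\eta>H$, and $2^t=\max\{1,1/(2H)\}$ otherwise. This gives the first two claims.

Cells are balls of radius $\eta/2$ in $Y$, and each ball in $Y$ is a union of at most $2^d$ balls of half its radius. This gives the last claim. ∎

**Lemma 3.** *If $\kappa\le k$, the flat input has radius at most $1$. Every lift with a point at height $H$ has radius at least $1+H/2$.*

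*Proof.* The $k$ anchors at height $-1$ cover the flat input with radius $1$. In the lift, the $k$ anchors at height $-2$ and the point at height $H$ have pairwise distances at least $H+2$. Two of these $k+1$ points must share a center. ∎

**Lemma 4.** *Fix the shifts and the random string, and run the protocol on the flat input. Suppose that*

1. *$\varphi=0$ on the points forwarded by the top node, and*
2. *$|\varphi(p)-\varphi(q)|\le\delta(p,q)$ whenever a node of the $M$-ary tree holds both $p$ and $q$.*

*Then on the lift by $\varphi$, every node forwards the same names and messages, and the output is the same.*

*Proof.* Use induction from the machines upward. If the children of a node behave as before, it holds the same names and receives the same messages. By condition 2, any two of its points differ in height by at most their distance in $Y$. Their distance in $X$ is therefore unchanged, and the node behaves as before. By condition 1, the points that reach the coordinator have not moved. ∎

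**Lemma 5.** *Fix the random string and a node $u$ of the $M$-ary tree. Adding the same $\sigma\in G$ to all shifts in the subtree of $u$ does not change the names forwarded by any node of that subtree.*

*Proof.* This applies one isometry to all the points of the subtree and keeps their names. No node of the subtree sees a difference. ∎

## 4 A Lower Bound for Deterministic Coresets

In this section the protocol is deterministic and $M=2^{d+1}$. Let $Q_u$ be the set forwarded by node $u$ on the flat input.

### 4.1 The Adversary's Algorithm

The adversary raises each point as far as the observed distances allow. Step 2 is McShane's formula for extending a Lipschitz function [16].

> **Algorithm 1: Lifting the Flat Input**
>
> **Input:** a run of the protocol on the flat input. **Output:** heights $\varphi$.
>
> 1. Set $\psi(q)=0$ for all $q\in Q_{\rm top}$.
> 2. Visit the nodes $u$ of the $M$-ary tree from the top down. For each point $p$ that $u$ holds but does not forward, set
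> $$\psi(p)=\min_{q\in Q_u}\big(\psi(q)+\delta(p,q)\big).$$
> 3. Return $\varphi=\min\{\psi,H\}$.

### 4.2 Analysis

Let $u$ be a node on level $i$, and let $x$ be an input point in its subtree. Let $u_1,\dots,u_i=u$ be the path from the machine of $x$ to $u$. For a cell $z$, define the *chain length*
$$c_u(x,z)=\min\big\{\delta(x,p_1)+\delta(p_1,p_2)+\dots+\delta(p_i,z)\ :\ p_j\in Q_{u_j}\text{ for all }j\big\}.$$

**Lemma 6.** *The output of Algorithm 1 satisfies the conditions of Lemma 4, and $\psi(x)=\min_{q\in Q_{\rm top}}c_{\rm top}(x,q)$.*

*Proof.* Each point receives its value once, at the highest node that holds it. Suppose that $\psi$ is $1$-Lipschitz on $Q_u$ with respect to $\delta$, as it is at the top. Then the formula in step 2 also holds for $p\in Q_u$. The formula is a minimum of $1$-Lipschitz functions of $p$, so $\psi$ is $1$-Lipschitz on all points held by $u$. These include the sets forwarded by the children of $u$, and the induction continues.

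Truncation at $H$ preserves the Lipschitz property. Expanding the formula along the path of $x$ gives the expression for $\psi(x)$. ∎

The next lemma is the core of the proof.

**Lemma 7.** *If $|G|\ge4sM$, then for some choice of shifts there is a point $x$ with $\psi(x)\ge h\eta/3$.*

*Proof.* Every nonzero value of $\delta$ is $2^j\eta$ for an integer $j\ge0$. By Lemma 2 and $2^j\ge j+1$, every cell $q$ satisfies
$$\sum_{z\in G}M^{-\delta(q,z)/\eta}\le1+\sum_{j\ge0}2^{d(j+1)}\,2^{-(d+1)(j+1)}=2.\tag{1}$$

For a node $u$, let $P_u$ be the set of input points in its subtree, and let $C_u$ be the set of cells that meet $Q_u$. Thus $|C_u|\le s$. Define
$$g_u(z)=\frac1{|P_u|}\sum_{x\in P_u}M^{-c_u(x,z)/\eta}.$$
Norms and inner products below are sums over $G$. Let $e_i$ be the maximum of $\mathbb E\|g_u\|_2^2$ over the nodes on level $i$, where the expectation is over the shifts. We show that $e_i$ decays geometrically.

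*A small coreset concentrates $g_u$.* If an optimal chain for $c_u(x,z)$ has its last point $p_i$ in the cell $q$, then $c_u(x,z)\ge c_u(x,q)+\delta(q,z)$. Therefore
$$g_u(z)\le\sum_{q\in C_u}g_u(q)\,M^{-\delta(q,z)/\eta}.$$
Sum over $z$, and use (1) and the Cauchy–Schwarz inequality:
$$\|g_u\|_1\le2\sum_{q\in C_u}g_u(q)\le2\sqrt s\,\|g_u\|_2.\tag{2}$$

*Siblings overlap little.* Let $v\ne w$ be children of a node on level $i$. The functions $g_v$ and $g_w$ depend on disjoint sets of shifts, so they are independent. By Lemma 5, adding $\sigma$ to the shifts in the subtree of $v$ translates $g_v$ by $\sigma$. Hence $\mathbb E\,g_v(z)=\mathbb E\|g_v\|_1/|G|$ for every $z$, and likewise for $w$. By (2),
$$\mathbb E\langle g_v,g_w\rangle=\frac{\mathbb E\|g_v\|_1\cdot\mathbb E\|g_w\|_1}{|G|}\le\frac{4s}{|G|}\,e_{i-1}\le\frac{e_{i-1}}M.\tag{3}$$

*Merging averages.* If $v$ is a child of $u$ and $x\in P_v$, the triangle inequality gives $c_u(x,z)\ge c_v(x,z)$. So $0\le g_u\le\frac1M\sum_vg_v$, where $v$ ranges over the children of $u$. Squaring and using (3),
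$$e_i\le\frac1{M^2}\Big(Me_{i-1}+M(M-1)\frac{e_{i-1}}M\Big)\le\frac2M\,e_{i-1}.$$

*Conclusion.* A machine $u$ has one point in each cell, and $c_u(x,z)\ge\delta(x,z)$. By (1), $g_u\le2/|G|$ everywhere, so $e_1\le4/|G|\le1/(sM)$. Since $d\ge2$, we have $2/M\le M^{-2/3}$. Thus $s\,e_h\le M^{-2h/3}$.

Fix shifts for which $s\|g_{\rm top}\|_2^2\le M^{-2h/3}$. By Lemma 6,
$$\frac1{|P_{\rm top}|}\sum_{x\in P_{\rm top}}M^{-\psi(x)/\eta}\le\sum_{q\in C_{\rm top}}g_{\rm top}(q)\le\sqrt s\,\|g_{\rm top}\|_2\le M^{-h/3}.$$
Some term is at most the average, and its point has $\psi(x)\ge h\eta/3$. ∎

**Lemma 8.** *Suppose that $H\le h/12$ and*
$$s\le\frac{\kappa}{16}\Big(\frac h{12H}\Big)^{d-1}\max\Big\{1,\frac1{4H}\Big\}.$$
*Then some flat input has a lift that satisfies the conditions of Lemma 4 and has a point at height $H$. This input has at most $\kappa\,(h/(3H))^dM^{h-1}+2k$ points.*

*Proof.* Let $\eta$ be the least power of two with $\eta\ge3H/h$. Then $\eta\le4H$ and $\eta<6H/h\le1/2$. By Lemma 2,
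$$|G|\ge\kappa\Big(\frac h{6H}\Big)^{d-1}\max\Big\{1,\frac1{4H}\Big\}\ge16\cdot2^{d-1}s=4sM.$$
Lemma 7 gives shifts and a point with $\psi(x)\ge h\eta/3\ge H$. By Lemma 6, Algorithm 1 returns the required lift. The input has $|G|M^{h-1}+2k$ points, and $|G|\le\kappa\eta^{-d}$. ∎

**Theorem 2.** *Let $d\ge2$ and $k,h\ge1$ be integers, and let $0<\epsilon\le h/48$. There is a metric space of doubling dimension at most $d$ in which every deterministic distance-based protocol that gives a $(1+\epsilon)$-approximation of the radius on $h$ levels has size*
$$s>\frac{k}{32}\Big(\frac{h}{48\epsilon}\Big)^{d-1}\max\Big\{1,\frac1{16\epsilon}\Big\}.$$

*Proof.* Choose powers of two with $2\epsilon<H\le4\epsilon$ and $k/2<\kappa\le k$. If the bound fails, Lemma 8 applies. By Lemma 4, the protocol has the same output on the flat input and on its lift. By Lemma 3, this output must be at most $1+\epsilon$ and also at least $1+H/2>1+\epsilon$, a contradiction. ∎

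### 4.3 Finding Centers and Dual Clustering

Lemma 8 also applies to protocols that return only centers. It applies as well to *dual clustering* [3], where the radius is given and the number of balls is minimized, even if both quantities may be approximated.

**Theorem 3.** *Let $d\ge2$ be an integer and $\alpha,\beta\ge1$. The following hold for deterministic distance-based protocols on $h$ levels, in suitable spaces of doubling dimension at most $d$.*

1. *Let $k\ge2\alpha$ and $h\ge24\alpha$. Suppose the coordinator always returns at most $k$ of the points it holds, and they cover $P$ with radius $\alpha\operatorname{rad}(P)$. Then $s>\frac k{64\alpha}\big(\frac h{24\alpha}\big)^{d-1}$.*
2. *Let $h\ge72\alpha\beta$. Suppose the protocol distinguishes inputs covered by one ball of radius $1$ from inputs that need more than $\beta$ balls of radius $\alpha$. Then $s>\frac1{16}\big(\frac h{72\alpha\beta}\big)^{d-1}$.*

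*Proof.* In both parts, omit the anchors, assume that the bound fails, and apply Lemma 8.

For part 1, take $\alpha<H\le2\alpha$, and let $\kappa$ be the largest power of two that is at most $k/H$. Then $\kappa\ge1$ and $\kappa>k/(4\alpha)$. In the lift, each copy splits by height into $H$ sets of diameter at most $1$, so the radius is at most $1$. All points held by the coordinator have height $0$. They are at distance at least $H>\alpha$ from the highest point, a contradiction.

For part 2, take $\kappa=1$ and $3\alpha\beta\le H<6\alpha\beta$. The flat input has diameter at most $1/2$. In the lift, two points held by one node differ in height by at most $1/2$. Following forwarded points from the highest point to the top node, we find heights that run from $H$ to $0$ in steps of at most $1/2$. Covering them by at most $\beta$ intervals of length $2\alpha$ would give $H\le\beta(2\alpha+1/2)<3\alpha\beta$. So the lift needs more than $\beta$ balls, yet the protocol gives the same answer on both inputs. ∎

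## 5 A Lower Bound for Randomized Coresets

Algorithm 1 chooses the heights after seeing the run. Against a randomized protocol, they must be chosen in advance. We raise the points gradually along a random path, and show that the protocol can notice only by keeping a rare point or by finding a collision.

**Theorem 4.** *Let $d\ge2$ and $k,h\ge1$ be integers, and let $\epsilon>0$. There is a metric space of doubling dimension at most $d$ with the following property. Suppose a randomized distance-based protocol of size $s$ gives a $(1+\epsilon)$-approximation of the radius on $h$ levels. Put $\ell=\lceil\log(6hs)\rceil$ and $T=\lfloor(h-1)/\ell\rfloor$. If $T\ge32\epsilon$, then*
$$s\ge\frac{k\,T^{(d-1)/2}}{5\sqrt h\,(16\epsilon)^d}.$$

*Proof.* Choose $H$ and $\kappa$ as in Theorem 2, and let $M=2$. Let $\eta$ be the least power of two with $\eta\ge2H/T$. Then $\eta\le2H$ and $\eta<4H/T\le1/2$. By Lemma 2,
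$$|G|\ge\kappa\,T^{d-1}/(4H)^d.\tag{4}$$

*The lift.* Choose a machine $u_1$ of the binary tree and a cell $z^*$ uniformly, independently of each other, of the shifts and of the random string. Let $u_1,\dots,u_h$ be the path to the top node. For a non-anchor point $x$, let $i(x)$ be the least $i$ such that $x$ is in the subtree of $u_i$. Define
$$t(x)=\Big\lfloor\frac{h-i(x)}\ell\Big\rfloor,\qquad\varphi(x)=\min\Big\{H,\ \max\Big\{0,\ \frac{\eta\,t(x)-\delta(x,z^*)}2\Big\}\Big\}.$$
The point of $u_1$ in the cell $z^*$ gets height $H$. If $\varphi(x)>0$, then $\delta(x,z^*)<\eta T<4H$. Since nonzero distances are powers of two, this means $\delta(x,z^*)\le2H$.

*Two events.* Consider the run on the flat input.

- $A$: for some $i\le h-\ell$, the node $u_{i+\ell}$ forwards a point from the subtree of $u_i$.
- $B$: for some $i\ge2$, the two children of $u_i$ forward points in a common cell, and this cell is within $2H$ of $z^*$.

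Given the run and $u_{i+\ell}$, the node $u_i$ is uniform among $2^\ell$ descendants. At most $s$ of them supply a point forwarded by $u_{i+\ell}$. So $\Pr[A]\le hs/2^\ell\le1/6$.

For $B$, fix the random string and the path. The sets forwarded by two siblings are independent. By Lemma 5, each meets a given cell with probability at most $s/|G|$. So they share at most $s^2/|G|$ cells in expectation.

A cell is within $2H$ of $z^*$ only if the two agree on the copy and on every digit $i$ with $2^{-i}\ge4H$. This has probability at most $(4H)^d/\kappa$. With (4),
$$\Pr[B]\le\frac{h\,s^2(4H)^{2d}}{\kappa^2\,T^{d-1}}.\tag{5}$$

*If neither event occurs, the lift is invisible.* Since $A$ fails, every point forwarded by $u_j$ has $i(x)>j-\ell$. In particular, the top node forwards only points with $t(x)=0$, which gives condition 1 of Lemma 4.

For condition 2, let $p$ and $q$ be held by one node. If $t(p)=t(q)$, then $|\varphi(p)-\varphi(q)|\le\delta(p,q)/2$. Otherwise the node is some $u_j$. Both $i(p)$ and $i(q)$ lie in $[j-\ell,j]$, so $|t(p)-t(q)|=1$. There are two cases.

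- If $p$ and $q$ are in different cells, then $|\varphi(p)-\varphi(q)|\le(\eta+\delta(p,q))/2\le\delta(p,q)$.
- If they are in the same cell, assume $i(p)<i(q)$. They were forwarded by different children of $u_{i(q)}$. Since $B$ fails, their cell is farther than $2H$ from $z^*$, and both heights are $0$.

*Conclusion.* The flat input and its lift are independent of the random string. So the protocol is correct on both with probability at least $1/3$. In that case the two outputs differ by Lemma 3, and $A$ or $B$ occurs by Lemma 4. Hence $\Pr[B]\ge1/6$. The bound follows from (5), $\kappa>k/2$ and $H\le4\epsilon$. ∎

## 6 A Comparison of Merging and Streaming

A deterministic distance-based streaming algorithm needs only $k\cdot O(1/\epsilon)^d$ points [6, 5]. Under arbitrary merges, no size independent of $n$ is possible for $d\ge2$, or for $d\ge3$ if randomness is allowed.

**Theorem 5.** *Fix integers $d\ge2$ and $k\ge1$, and any $\epsilon>0$. Consider distance-based mergeable coresets that approximate the radius in every space of doubling dimension at most $d$. As $n\to\infty$:*

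1. *A deterministic $(1+\epsilon)$-approximation needs size $\Omega(k\log^{d-1}n)$, with a constant depending only on $d$ and $\epsilon$.*
2. *A deterministic coreset of size at most $Ck$, for a constant $C\ge1$, has approximation factor $\Omega(\log n)$.*
3. *A randomized $(1+\epsilon)$-approximation needs size $\Omega\big((\log n)^{d/2-1}/(\log\log n)^{(d-1)/2}\big)$.*

*Proof.* For part 1, apply Theorem 2 with $h=\lfloor\log n/(2d+2)\rfloor$. By Lemma 8, its inputs have $O(kh^d\sqrt n)$ points, which is at most $n$ for large $n$.

For part 2, a space of doubling dimension at most $2$ suffices. Apply Theorem 2 in dimension $2$, with $h=\lfloor\log n/6\rfloor$ and accuracy $\epsilon'=h/(1536C)$. Its inputs have $O(k\sqrt n)$ points, and it shows that the factor $1+\epsilon'$ needs size greater than $Ck$.

For part 3, we may assume $s\le\log^dn$. Apply Theorem 4 with $h=\lfloor\frac12\log n\rfloor$. Then $T=\Omega(\log n/\log\log n)$, and the inputs have $O(kh^d\sqrt n)$ points by Lemma 2. ∎

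Part 2 is tight: Theorem 1 with $\epsilon=4\lceil\log n\rceil$ gives size $2^dk$ and factor $O(\log n)$.

## 7 Conclusions

For deterministic distance-based protocols and $\epsilon\le1/48$, the optimal size of a $k$-center coreset composed over $h$ levels lies between $k\epsilon^{-d}h^{d-1}$ and $k\epsilon^{-d}h^d$, up to factors $2^{O(d)}$. No rule for selecting the points, and no amount of extra information passed up the tree, removes the accumulation of error.

Two gaps remain. Our construction spends one dimension on the hidden height, and we do not know whether the deterministic exponent of $h$ is $d-1$, $d$, or in between. For randomized protocols we prove only the exponent $d/2-1$, up to logarithmic factors. The square root comes from collisions between sibling coresets. Whether a randomized algorithm can use such collisions to beat the deterministic lower bound is open.
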